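\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\ep}{\varepsilon}\newcommand{\bg}{\bm{g}}\newcommand{\bG}{\bm{G}}

\title{Smooth Non-Convex Compositional Optimization without Bounded Derivatives: Backward Stability at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard guarantees for non-convex compositional optimization assume that every layer has a bounded derivative, and their constants contain the product of these bounds. We determine what happens when the layers are only smooth. For the gradient norm, the assumption cannot be dropped. With $N$ inner layers and $n$ components per layer, the optimal Incremental First-order Oracle (IFO) complexity becomes $\widetilde\Theta(n^{1/2}\ep^{-2^{N+1}})$, and the two-level online rate becomes $\widetilde\Theta(\ep^{-6})$. We then show that this loss is entirely a matter of conditioning. An exact stationary point of a composition whose layers are $\ep$-close to the given ones can be found with $\widetilde\cO(M+M^{1/2}\ep^{-2})$ calls when there are $M$ components in total and at most $\ep^{-2}$ per layer, and with $\widetilde\cO(N\ep^{-2}+N^{1/2}\ep^{-3})$ calls online. No derivative bound and no further power of the depth is hidden, and the leading terms are optimal up to logarithms. With $\widetilde\cO(N^2\ep^{-2})$ full passes, we can also keep the forward pass exact and perturb only the derivatives. This last result applies to fully connected networks of any depth with smooth activations and unbounded weights.
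\end{abstract}

\section{Introduction}
We study the minimization of a composition of smooth, non-convex maps,
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ \big\{\Phi(x)\equiv(f\circ g_N\circ\dots\circ g_1)(x)\big\},
\end{equation}
in which each layer is a finite average or an expectation. For $N=1$, Yuan, Lian and Liu \cite{YLL} introduced SARAH-Compositional. They gave the IFO bounds $\cO((n+m)^{1/2}\ep^{-2})$, for $n$ outer and $m$ inner components, and $\cO(\ep^{-3})$ online. These are the rates of single-level optimization. They rest, however, on a hypothesis that single-level optimization does not need: $\|\nabla f\|$ and $\|\partial g_1\|$ are bounded on the whole space. Typical instances violate it.
\begin{itemize}
\item \textbf{Portfolio management.} The mean--variance objective has a quadratic outer function.
\item \textbf{Value function evaluation.} The squared Bellman residual has a quadratic outer function, and a factored value model has an unbounded Jacobian as well.
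\item \textbf{Deep networks.} The layer $(W,Y)\mapsto WY$ has a Lipschitz but unbounded Jacobian.
\end{itemize}
The hypothesis is also costly where it holds. Multi-level bounds multiply the derivative bounds of the layers, so they are exponential in $N$ once these bounds exceed one. It is natural to ask whether smoothness alone is enough.

The answer depends on how accuracy is measured. If we require $\|\nabla\Phi(x)\|\le\ep$, every additional layer doubles the exponent of $1/\ep$. Numerical analysis suggests a second measure \cite{Wil}. For a single function, $\|\nabla\Phi(x)\|\le\ep$ holds exactly when $x$ is stationary for some function whose gradient is $\ep$-close to that of $\Phi$. For a composition, we can ask that $x$ be stationary after each \emph{layer} is perturbed by $\ep$. We prove that under this backward error the single-level rates hold at every depth, without bounded derivatives. Table~\ref{tab} summarizes the results.

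\begin{table}[t]\centering\small
\begin{tabular}{|l|c|l|c|c|}\hline
Result & Bounded & Accuracy & Finite-sum & Online\\\hline\hline
SARAH-Compositional \cite{YLL}, $N=1$ & yes & gradient & $M^{1/2}\ep^{-2}$ & $\ep^{-3}$\\\hline
Nested-SPIDER \cite{ZX} & yes & gradient & $M^{1/2}\ep^{-2}$ & $\ep^{-3}$\\\hline
Theorem \ref{thm:forward} (tight) & no & gradient & $n^{1/2}\ep^{-2^{N+1}}$ & $\ep^{-6}$ ($N=1$)\\\hline
Theorems \ref{thm:fs}, \ref{thm:on}, \ref{thm:lb} (tight) & no & backward & $M^{1/2}\ep^{-2}$ & $N^{1/2}\ep^{-3}$\\\hline
Theorem \ref{thm:exact} (exact forward pass) & no & backward & $MN^2\ep^{-2}$ & --\\\hline
\end{tabular}
\caption{Leading terms of the IFO complexity, up to logarithms. $M$ is the total number of components. The first two rows hide products of derivative bounds, and the second and third treat $N$ as a constant. The last two rows hide neither.}\label{tab}
\end{table}

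\medskip\noindent\textbf{Related Works }
Stochastic compositional gradient methods were analyzed in \cite{WFL}. The first multi-level rate had an exponent growing with the number of levels \cite{YWF}. Later work made the exponent independent of the depth \cite{ZX,BGN,JWWZY}, with the best rates coming from SARAH/SPIDER-type estimators \cite{SARAH,SPIDER}. All these results assume bounded derivatives. Prox-linear methods have an iteration count free of the inner Jacobian bound, but need two levels and a convex outer function \cite{DP}. Unbounded variance in single-level problems is studied in \cite{FKUH}.

Our criterion is related to the stopping rules for least squares in \cite{PS,CGT}, and to the scaled KKT and Fritz John points of constrained optimization \cite{CGT,HY}. The latter divide all residuals by the norm of the \emph{whole} multiplier. The multipliers of different layers can differ exponentially, so this does not control the perturbation of each layer.

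We borrow several tools. Treating activations as variables is multiple shooting \cite{BP}, and correcting constraint drift by feedback goes back to \cite{Bau}. The link between diagonal scaling and structured perturbations appears in \cite{Doy,Rump}, and our Gaussian rounding follows \cite{LSTZ}. Our hard finite sum is a variant of that of Peng, Tang and Jia \cite{PTJ}, which builds on \cite{CDHS}. We add the noise cut-off of \cite{ACDFSW}.

\medskip\noindent\textbf{Contributions }
We make three contributions. First, we give a variance-reduced method whose complexity is free of derivative bounds at every depth, together with matching lower bounds. Second, we show that backward error with an exact forward pass is attainable at a cost polynomial in the depth. Third, we find the exact exponent of the finite-sum gradient-norm problem under smoothness alone, which shows that the change of criterion is necessary.

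\medskip\noindent\textbf{Notational Conventions }
$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\partial$ denotes a Jacobian, and $t_+=\max\{t,0\}$. The constants $c,C$ and those in $\cO(\cdot)$ are universal, except in Theorem~\ref{thm:forward}. A tilde hides logarithms.

\medskip\noindent\textbf{Organization }
\S\ref{sec:alg} gives the model, the assumptions and the main algorithm. \S\ref{sec:rates} states the complexity results, \S\ref{sec:app} applies them, and \S\ref{sec:con} concludes. The theorems are proved in \S\ref{sec:proofs} and the auxiliary lemmas in \S\ref{sec:aux}.

\section{SARAH without Bounded Derivatives}\label{sec:alg}
We use a model slightly more general than \eqref{eq:problem}. Collect the input and all activations in $w=(x,y_1,\dots,y_N)$, where $N\ge1$. Layer $k$ computes $y_k=g_k(A_kw)$, where $A_k$ selects some coordinates of $(x,y_1,\dots,y_{k-1})$. Different layers select disjoint coordinates; a layer may output several copies of a value. The \emph{forward pass} $w(x)$ solves these equations, and $\Phi(x)=f(w(x))$. Problem \eqref{eq:problem} is the case of a \emph{chain}, in which $y_0=x$, $A_kw=y_{k-1}$, and $f$ depends only on $y_N$.

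Write $B_kw=y_k$, and define the defects and the tube
\[
c_k(w)=g_k(A_kw)-B_kw,\qquad \mathcal T_\delta=\{w:\ \|c_k(w)\|\le\delta\text{ for }k=1,\dots,N\}.
\]
We regard $f$ as layer $0$, with $g_0=f$ and $A_0=I$. In the finite-sum case, $g_k=m_k^{-1}\sum_{j=1}^{m_k}g_{k,j}$ and $M=m_0+\dots+m_N$. In the online case, $g_k=\EE_jg_{k,j}$, and a sampled index may be evaluated at several points.

\begin{definition}[IFO]
Given $k$, $j$ and $u$, one IFO call returns $g_{k,j}(u)$ and $\partial g_{k,j}(u)$.
\end{definition}

\begin{definition}[Backward solution]\label{def:back}
A point $x$ is an $(\ep,\delta)$-backward solution if there are a witness $w=(x,y_1,\dots,y_N)\in\mathcal T_\delta$, a vector $\tilde v$, matrices $\tilde J_k$ and vectors $\lambda_k$ such that
\begin{equation}\label{eq:back}
\|\tilde v-\nabla f(w)\|\le\ep,\qquad \|\tilde J_k-\partial g_k(A_kw)\|\le\ep,\qquad
\tilde v+\sum_{k=1}^N(A_k^\top\tilde J_k^\top-B_k^\top)\lambda_k=0 .
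\end{equation}
\end{definition}

The $y$-blocks of the last equation determine $\lambda_N,\dots,\lambda_1$ by backpropagation. Its $x$-block says that the resulting gradient is zero. To exhibit the nearby problem, let $\chi(z)=z/\sqrt{1+L^2\|z\|^2/\ep^2}$ and put
\[
\tilde g_k(u)=g_k(u)-c_k(w)+(\tilde J_k-\partial g_k(A_kw))\chi(u-A_kw),\qquad
\tilde f(u)=f(u)+\langle\tilde v-\nabla f(w),\chi(u-w)\rangle .
\]
Uniformly on the whole space, these maps differ from the given ones by at most $\delta+\ep^2/L$ in value and $\ep$ in derivative. Their forward pass at $x$ is $w$, and their composition has gradient zero at $x$. Note that $\tilde f$ may depend weakly on all activations, even if $f$ does not.

To verify \eqref{eq:back} it suffices to find vectors $\lambda_k,z_k$ with
\begin{equation}\label{eq:cert}
\|z_k\|\le\ep\|\lambda_k\|,\qquad
\Big\|\nabla f(w)+\sum_{k=1}^N\big[\partial c_k(w)^\top\lambda_k+A_k^\top z_k\big]\Big\|\le\ep .
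\end{equation}
Indeed, add $\lambda_kz_k^\top/\|\lambda_k\|^2$ to the $k$-th Jacobian when $\lambda_k\ne0$, and subtract the residual in \eqref{eq:cert} from $\nabla f(w)$.

\begin{assumption}[Finite gap]\label{as:gap}
We have $f(w^0)-f(w)\le\Delta$ for all $w\in\mathcal T_\delta$. Here $w^0=w(x^0)$ in the finite-sum case. In the online case, $w^0$ ranges over the points of $\mathcal T_\delta$ with first block $x^0$.
\end{assumption}
For $\delta=0$ this is the usual gap of $\Phi$. For a nonnegative loss in the finite-sum case, $\Delta=\Phi(x^0)$ works for every $\delta$.

\begin{assumption}[Smoothness]\label{as:smooth}
For $k=0,\dots,N$ and all $j,u,u'$,
\[
\|\partial g_k(u)-\partial g_k(u')\|\le L\|u-u'\|,\qquad
\|\partial(g_{k,j}-g_k)(u)-\partial(g_{k,j}-g_k)(u')\|_F\le2L\|u-u'\| .
\]
\end{assumption}
Both conditions follow from the componentwise smoothness in \cite{YLL}, and the second is empty for a deterministic layer. We assume neither bounded derivatives nor a Lipschitz gradient for $\Phi$.

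A gradient step in $x$ can move the later activations arbitrarily far. Algorithm~\ref{alg:tube} instead moves the whole vector $w$ by at most $\eta$. Each step creates a defect in layer $k$ that is proportional to the motion of its input. The step therefore includes a restoring term $s_kb_k$ whose strength $s_k$ is at least that motion. This requirement is convex, and its dual yields the layerwise condition \eqref{eq:cert}.

Layer $k$ stores an anchor $a_k$ and estimates $\bg_k,\bG_k$ of $g_k(a_k),\partial g_k(a_k)$; the value $\bg_0$ is never used. To \emph{refresh} layer $k$ means to set $a_k=A_kw$ and recompute the estimates. In the finite-sum case this is done exactly.

\begin{algorithm}[t]
\caption{SARAH-Tube}\label{alg:tube}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0,\ep,\delta,\eta,T,(q_k,S_k)_{k=0}^N$
\STATE Set $x=x^0$. For $k=1,\dots,N$, refresh layer $k$ and set $y_k=\bg_k$. Refresh layer $0$.
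\FOR{$t=0$ \TO $T$}
\FOR{each $k\in\{0,\dots,N\}$ with $\|A_kw-a_k\|>\eta$}
\IF{this is the $q_k$-th update of layer $k$ since its last refresh}
\STATE Refresh layer $k$
\ELSE
\STATE $\bg_k\leftarrow\bg_k+\bG_k(A_kw-a_k)$
\STATE Draw $S_k$ independent indices $j$; \ $\bG_k\leftarrow\bG_k+S_k^{-1}\sum_j[\partial g_{k,j}(A_kw)-\partial g_{k,j}(a_k)]$
\STATE $a_k\leftarrow A_kw$
\ENDIF
\ENDFOR
\STATE For $k\ge1$, let $\hat c_k=\bg_k+\bG_k(A_kw-a_k)-y_k$ and $b_k=(\ep/\delta)\hat c_k$. Solve
\begin{equation}\label{eq:socp}
\min_{d,s}\ \bG_0d\quad\text{s.t.}\quad\|d\|\le\eta,\quad \|A_kd\|\le s_k\le\eta,\quad B_kd=\bG_kA_kd+s_kb_k\quad(k\ge1)
\end{equation}
\STATE \textbf{if} $\bG_0d>-\eta\ep/2$ \textbf{then return} $x$ \textbf{else} $w\leftarrow w+d$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec:rates}
We begin with the finite-sum case. For a failure probability $\nu\in(0,1)$, set
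\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\ep}{16L},\qquad T=\Big\lceil\frac{52L\Delta}{\ep^2}\Big\rceil,\qquad
\Lambda=\Big\lceil\log\frac{4(N+1)(T+1)}{\nu}\Big\rceil,\qquad S_k=128\Lambda q_k,\\
q_0=\lceil\sqrt{m_0}\rceil,\qquad q_k=\min\{\lceil\sqrt{m_k}\rceil,\lceil L\delta/\ep^2\rceil\}\quad(k\ge1).
\end{gathered}
\end{equation}

\begin{theorem}[Finite-sum case]\label{thm:fs}
Let Assumptions \ref{as:gap} and \ref{as:smooth} hold, and let $\delta\ge\ep^2/L$. With probability at least $1-\nu$, Algorithm~\ref{alg:tube} returns an $(\ep,\delta)$-backward solution whose witness satisfies $f(w)\le f(w^0)$. It takes at most $52L\Delta/\ep^2$ steps, and the number of IFO calls is
\begin{equation}\label{eq:fs}
M+\cO\bigg(\Lambda\sqrt M\,\frac{L\Delta}{\ep^2}+\Big(\sum_{k=1}^Nm_k^2\Big)^{1/2}\frac\Delta\delta\bigg).
\end{equation}
\end{theorem}
The last term is dominated once $\delta\ge\max_{k\ge1}\sqrt{m_k}\,\ep^2/L$. For $\delta=\ep$ this is the usual finite-sum range $m_k\le L^2/\ep^2$.

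The online case needs a variance bound.
\begin{assumption}[Finite variance]\label{as:var}
For all $u$, we have $\EE_j\|\partial g_{k,j}(u)-\partial g_k(u)\|_F^2\le\sigma^2$ for $k\ge0$, and $\EE_j\|g_{k,j}(u)-g_k(u)\|^2\le\sigma^2$ for $k\ge1$.
\end{assumption}
A refresh now uses the median device of \cite{NY}, separately for the value and the Jacobian. With $\alpha=\ep/32$, form $8\Lambda$ independent means of $\lceil36\sigma^2/\alpha^2\rceil$ samples each. Keep one that lies within Frobenius distance $2\alpha/3$ of more than half of them, or any one if there is none.

\begin{theorem}[Online case]\label{thm:on}
Let Assumptions \ref{as:gap}, \ref{as:smooth} and \ref{as:var} hold with $\delta=\ep\le\min\{L,\sigma\}$. Use $m_k=\lceil\sigma^2/\ep^2\rceil$ in \eqref{eq:par}. Then the conclusion of Theorem~\ref{thm:fs} holds with IFO complexity
\[
\cO\bigg(\Lambda\Big[\frac{N\sigma^2}{\ep^2}+\frac{\sqrt N\,\sigma(L+\sigma)\Delta}{\ep^3}\Big]\bigg).
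\]
\end{theorem}

Backward error controls the gradient through the derivatives \emph{at the output only}. We state this for two levels.

\begin{corollary}[Two levels]\label{cor}
If $\Phi=f\circ g$ with $f$ $L$-smooth, every $(\ep,\delta)$-backward solution satisfies
\[
\|\nabla\Phi(x)\|\le\ep\big(1+\|\nabla f(g(x))\|\big)+(\ep+L\delta)\big(\ep+\|\partial g(x)\|\big).
\]
\end{corollary}
Take $\delta=\ep$. If the derivatives are bounded, the right side is of order $\ep$, and $\Delta$ can be taken within order $\ep$ of the gap of $\Phi$. We thus recover the rates of \cite{YLL} up to logarithms, in the finite-sum range above and online.

For a deep composition, a defect of size $\delta$ can change the output a great deal. One may suspect that Theorem~\ref{thm:fs} owes its independence of the derivatives to this freedom. The next theorem shows that, with full passes, we can take $\delta=0$.

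Let $D(w)$ be the Jacobian of $(f,c_1,\dots,c_N)$. For $p\in[0,1]^N$, let $W_p$ multiply the coordinates read by layer $k\ge1$ by $\sqrt{p_k}$ and leave the others unchanged. Let $V_p=\mathrm{diag}(1,\sqrt{p_1}I,\dots,\sqrt{p_N}I)$. The condition
\begin{equation}\label{eq:lmi}
D(w)W_p^2D(w)^\top\succ\gamma^2V_p^2,\qquad\text{where }\gamma=\frac{\ep}{16N\sqrt{\log(8N+8)}},
\end{equation}
is a linear matrix inequality in $p$. When it is feasible, it gives a scaling in which Newton's method can lower the loss while keeping all defects zero. When it is infeasible, we have a backward solution.

\begin{algorithm}[t]
\caption{Scaled Newton Descent}\label{alg:newton}
\begin{algorithmic}
\STATE Set $w=w(x^0)$ and $\beta=\gamma^2/(16L)$
\WHILE{some $p\in(0,1]^N$ satisfies \eqref{eq:lmi}}
\STATE Let $H(\xi)=V_p^{-1}\big(f(u)-f(w)+\beta,\ c_1(u),\dots,c_N(u)\big)$, where $u=w+W_p\xi$. Set $\xi=0$.
\REPEAT
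\STATE $\xi\leftarrow\xi-\partial H(\xi)^\dagger H(\xi)$, where $\dagger$ denotes the pseudoinverse
\STATE Let $w'$ be the forward pass from the $x$-block of $w+W_p\xi$
\UNTIL{$f(w')\le f(w)-\beta/2$ and $\|w'-w\|\le\gamma/L$}
\STATE $w\leftarrow w'$
\ENDWHILE
\RETURN the $x$-block of $w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact forward pass]\label{thm:exact}
Consider the finite-sum case with $\ep\le1$. Assume Assumption~\ref{as:gap} with $\delta=0$ and the first condition of Assumption~\ref{as:smooth}. Let $K_0=\max_{k\ge0}\|\partial g_k(A_kw^0)\|$. Algorithm~\ref{alg:newton} returns an $(\ep,0)$-backward solution with $\Phi(x)\le\Phi(x^0)$ after
\[
1+\cO\bigg(\frac{N^2\log(2N)\,L\Delta}{\ep^2}\,\log\Big(2N\log\frac{K_0+L\Delta+N+2}{\ep}\Big)\bigg)
\]
passes of $M$ IFO calls each.
\end{theorem}
The size of the derivatives enters only at the initial point, and only through a double logarithm.

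We turn to lower bounds. They apply to all randomized algorithms that succeed with probability at least $1/2$, in sufficiently high dimension.

\begin{theorem}[Optimality]\label{thm:lb}
\emph{(i)} Fix any $m_0,\dots,m_N$. Let $\ep\le1/8$, $\delta\le\Delta/(4\sqrt N)$ and $L\Delta\ge C\sqrt M\ep^2$. Under Assumptions \ref{as:gap} and \ref{as:smooth}, finding an $(\ep,\delta)$-backward solution requires $c\sqrt ML\Delta/\ep^2$ calls.

\emph{(ii)} Let $\sigma\le L$ and $\delta=\ep\le c\min\{1,\sigma,\Delta/\sqrt N\}$. In the setting of Theorem~\ref{thm:on}, it requires $c\sqrt N\sigma L\Delta/\ep^3$ calls.
\end{theorem}

Finally we consider the gradient norm. Call a chain \emph{normalized} if $f\ge0$, $\Phi(x^0)\le1$, Assumption~\ref{as:smooth} holds with $L=1$, and $\|\partial g_k\|\le1$ at the initial forward pass for $k\ge1$. In the online case we also require Assumption~\ref{as:var} with $\sigma=1$.

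\begin{theorem}[Gradient norm]\label{thm:forward}
Fix $N\ge1$ and let $\ep\to0$; constants may depend on $N$. The IFO complexity of finding $x$ with $\|\nabla\Phi(x)\|\le\ep$ on normalized chains is as follows.

\emph{(i)} If $m_0=\dots=m_N=n\le\ep^{-4}$, it is $\widetilde\Theta(\sqrt n\,\ep^{-2^{N+1}})$.

\emph{(ii)} In the online case it is $\Omega(\ep^{-3\cdot2^N})$, and for $N=1$ it is $\widetilde\Theta(\ep^{-6})$.
\end{theorem}
The upper bounds are attained by Algorithm~\ref{alg:tube}, run with a small regularizer and smaller tolerances.

\section{Applications}\label{sec:app}
We check the assumptions on the instances of the introduction. We report no experiments.

\subsection{Portfolio Management}
Here $g_{1,j}(x)=(x,\langle r_j,x\rangle)$, and the components of $f$ are $(u,t)\mapsto-\langle r_i,u\rangle+(\langle r_i,u\rangle-t)^2$. They are globally smooth. Since $\min_tf(u,t)=\Phi(u)$, Assumption~\ref{as:gap} holds with the gap of $\Phi$ whenever that gap is finite. Theorem~\ref{thm:fs} then applies without confining $x$ to a bounded domain.

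\subsection{Reinforcement Learning}
Let $g_1(x)$ be the vector of Bellman residuals of a value model on a finite state space, averaged over $m_1$ sampled transition tables. Let $f=\frac12\|\cdot\|^2$. Theorem~\ref{thm:fs} applies to every model whose parameter gradient is Lipschitz, including bilinear ones. Since $f(w)\le\Phi(x^0)$, we have $\|\nabla f(g_1(x))\|\le\sqrt{2\Phi(x^0)}+\delta$ at the output. By Corollary~\ref{cor} with $\delta=\ep$, the gradient there is at most of order $\ep(1+\|\partial g_1(x)\|)$.

\subsection{Deep Networks}
Let $x$ consist of the weight matrices, and let the activations be matrices with one column per training example. The layers alternate between $(W,Y)\mapsto WY$ and an entrywise activation $\varsigma$. The first map is $1$-smooth by Cauchy--Schwarz, and the second is $\sup|\varsigma''|$-smooth. For the loss $\frac12\|Y-Y^*\|_F^2$, Theorems \ref{thm:fs} and \ref{thm:exact} apply with $L=\max\{1,\sup|\varsigma''|\}$ and $\Delta=\Phi(x^0)$. No condition on the width, the data or the weights is needed.

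\section{Conclusion}\label{sec:con}
Under smoothness alone, the exponent for making the gradient small doubles with each layer. Backward solutions, in contrast, are available at the single-level rates. Our bounds count oracle calls: the algorithms store Jacobians and solve a conic program at each step, in exact arithmetic. Several questions remain. We do not know whether the factor $N^2$ in Theorem~\ref{thm:exact} is needed, or whether variance reduction is possible at $\delta=0$. The instances of Theorem~\ref{thm:lb} use parallel layers, so chains might admit a better dependence on $N$. The online gradient-norm exponent for $N\ge2$ is also open.

\appendix
\section{Detailed Analysis of Convergence Theorems}\label{sec:proofs}
The proofs use four lemmas, which are established in \S\ref{sec:aux}. The first two serve both cases of Algorithm~\ref{alg:tube}.

\begin{lemma}[Estimation error]\label{lem:track}
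In the setting of Theorem \ref{thm:fs} or \ref{thm:on}, the following hold with probability at least $1-\nu$. The initial $w$ lies in $\mathcal T_{\delta/2}$, and throughout the run
\begin{equation}\label{eq:good}
\|\bG_k-\partial g_k(a_k)\|\le\ep/16\quad(k\ge0),\qquad\|\hat c_k-c_k(w)\|\le5\delta/16\quad(k\ge1).
\end{equation}
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Suppose that \eqref{eq:good} holds and $w\in\mathcal T_{\delta/2}$. If Algorithm~\ref{alg:tube} returns, then $w$ satisfies \eqref{eq:cert}. Otherwise $w+d\in\mathcal T_{\delta/2}$ and $f(w+d)\le f(w)-5\ep^2/(256L)$.
\end{lemma}

\begin{lemma}[Scaling or certificate]\label{lem:scale}
If no $p\in(0,1]^N$ satisfies \eqref{eq:lmi}, then $w$ satisfies \eqref{eq:cert}.
\end{lemma}

\begin{lemma}[Hard finite sums]\label{lem:hard}
Let $m\ge1$ and $L\Delta\ge C\sqrt m\ep^2$. There is a distribution over averages $h=m^{-1}\sum_jh_j$ of $L$-smooth functions such that $h\ge0$, $h(0)\le\Delta$, $\|\nabla h_j-\nabla h\|\le C\sqrt m\ep$ and $|h_j-h|\le Cm\ep^2/L$. Any algorithm making at most $c\sqrt mL\Delta/\ep^2$ calls outputs a point with $\|\nabla h\|\ge\ep$ with probability at least $0.99$.
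\end{lemma}

\subsection{Proofs of Theorems \ref{thm:fs} and \ref{thm:on}}
\begin{proof}
Work on the event of Lemma~\ref{lem:track}. By Lemma~\ref{lem:step}, all iterates lie in $\mathcal T_{\delta/2}$, and each step lowers $f$ by at least $5\ep^2/(256L)$. Assumption~\ref{as:gap} bounds the number of steps by $T'\le52L\Delta/\ep^2$. The algorithm therefore returns within its loop, and its output is a backward solution.

Let $U_k$ count the updates of layer $k$, and let $d^t$ be the steps. An update needs the input to have moved more than $\eta$ from the anchor, so $U_k\le\sum_t\|A_kd^t\|/\eta$. The inner layers read disjoint coordinates, so $\sum_{k\ge0}\|A_kd^t\|^2\le2\eta^2$. The triangle inequality gives $(\sum_kU_k^2)^{1/2}\le\sqrt2\,T'$.

If a refresh of layer $k$ costs $R_k$ calls, Cauchy--Schwarz bounds the total cost by
\[
\sum_kR_k+\sum_kU_k\Big(2S_k+\frac{R_k}{q_k}\Big)\le\sum_kR_k+\sqrt2\,T'\bigg(\sum_k\Big(2S_k+\frac{R_k}{q_k}\Big)^2\bigg)^{1/2}.
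\]
By \eqref{eq:par}, we have $S_k=\cO(\Lambda\sqrt{m_k})$, $m_0/q_0\le\sqrt{m_0}$, and $m_k/q_k\le\sqrt{m_k}+m_k\ep^2/(L\delta)$ for $k\ge1$. Taking $R_k=m_k$ gives \eqref{eq:fs}. Taking $R_k=\cO(\Lambda m_k)$, $m_k\le2\sigma^2/\ep^2$ and $\delta=\ep$ gives Theorem~\ref{thm:on}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
The two blocks of \eqref{eq:back} give $\|\lambda_1-\nabla f(g(x))\|\le\ep+L\delta$ and $\|\tilde J_1^\top\lambda_1\|\le\ep$. Now bound the three terms of
\[
\nabla\Phi(x)=\partial g(x)^\top\big(\nabla f(g(x))-\lambda_1\big)+\big(\partial g(x)-\tilde J_1\big)^\top\lambda_1+\tilde J_1^\top\lambda_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Every outer iterate is a forward pass. By Lemma~\ref{lem:scale}, the output is therefore an $(\ep,0)$-backward solution. At most $2\Delta/\beta=32L\Delta/\gamma^2$ outer steps are completed, each of length at most $\gamma/L$. Hence, at every outer iterate $w$ and for every $k\ge0$,
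\[
\|\partial g_k(u)\|\le K:=K_0+32L\Delta/\gamma+1\qquad\text{whenever }\|u-A_kw\|\le\gamma/L .
\]
It remains to bound the length of the inner loop.

(i) \emph{The scaling preserves smoothness.} Since $\|W_p\|\le1$, the first row of $\partial H$ is $L$-Lipschitz. Since $A_kW_p=\sqrt{p_k}A_k$, the factor $1/\sqrt{p_k}$ from $V_p^{-1}$ cancels in the nonlinear part of block $k$. Thus block $k$ of $\partial H(\xi)-\partial H(\xi')$ equals $E_kA_k$ with $\|E_k\|\le L\|\xi-\xi'\|$. The matrices $A_k$ select disjoint coordinates, so $\partial H$ is $2L$-Lipschitz, however small the $p_k$ are.

(ii) \emph{Newton's method converges.} By \eqref{eq:lmi}, $\partial H(0)\partial H(0)^\top\succ\gamma^2I$. So on the ball $\|\xi\|\le\gamma/(4L)$, the matrix $\partial H(\xi)$ has full row rank and $\|\partial H(\xi)^\dagger\|\le2/\gamma$. Let $\xi_i$ be the Newton iterates and put $\theta_i=4L\|H(\xi_i)\|/\gamma^2$. Then $\theta_0=1/4$, and while $\xi_i$ lies in the ball,
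\[
\|\xi_{i+1}-\xi_i\|\le\frac{\theta_i\gamma}{2L},\qquad\|H(\xi_{i+1})\|\le L\|\xi_{i+1}-\xi_i\|^2 .
\]
Thus $\theta_{i+1}\le\theta_i^2$. By induction $\theta_i\le4^{-2^i}$ and $\|\xi_i\|\le\gamma/(6L)$. The points $w+W_p\xi_i$ converge to a forward pass $w^\infty$ with $f(w^\infty)=f(w)-\beta$, and
\[
\|w^\infty-w\|\le\gamma/(6L),\qquad\|w+W_p\xi_i-w^\infty\|\le4^{-2^i}\gamma/L .
\]

(iii) \emph{The test is passed.} Compare the forward pass $w'$ at step $i$ with $w^\infty$, one block at a time. Each new block multiplies the distance by at most $1+K\le2K$. Hence $\|w'-w^\infty\|\le(2K)^N4^{-2^i}\gamma/L$, provided the right side is at most $\gamma/(2L)$. Once $4^{2^i}\ge32K(2K)^N/\gamma$, the right side is at most $\beta/(2K)\le\gamma/(2L)$. Then $f(w')\le f(w)-\beta/2$ and $\|w'-w\|\le\gamma/L$.

The inner loop therefore stops after at most $\lceil\log_2\log_4(32K(2K)^N/\gamma)\rceil$ iterations, each costing two passes. Multiplying by $32L\Delta/\gamma^2$ completes the proof.
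\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}
\begin{proof}
(i) Let $M'=M-m_0$. Suppose first that $m_0>M'$. Let $f$ be the instance of Lemma~\ref{lem:hard} with accuracy $2\ep$, placed on a block of $x$ that no inner layer reads, and let the inner layers be constant. That block of \eqref{eq:back} forces $\|\nabla h\|\le\ep$, and the claim follows.

It now suffices to prove a lower bound of order $\sqrt{M'}L\Delta/\ep^2$. Put $\alpha_k=\sqrt{m_k/M'}$, so that $\sum_{k\ge1}\alpha_k^2=1$. Let $x=(x_1,\dots,x_N)$, $x^0=0$ and $f(w)=\sum_k\alpha_ky_k$. Layer $k$ reads $x_k$ and is an independent instance of Lemma~\ref{lem:hard} with $m_k$ components, gap $\alpha_k\Delta/2$ and accuracy $9\ep$. The hypothesis of the lemma reduces to $L\Delta\ge C\sqrt{M'}\ep^2$. Assumption~\ref{as:gap} holds because $\sum_k\alpha_k(\alpha_k\Delta/2+2\delta)\le\Delta$. The query threshold of layer $k$ is $\alpha_k^2Q$, where $Q=c\sqrt{M'}L\Delta/\ep^2$.

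Give layer $k$ the weight $\alpha_k^2$, and call it \emph{unsolved} if $\|\nabla g_k(x_k)\|\ge9\ep$ at the output. Suppose the algorithm makes at most $Q/4$ calls. The layers that exceed their thresholds then have total weight at most $1/4$. A fixed layer is solved within its threshold with probability at most $0.01$, because the other layers can be simulated. By Markov's inequality, the unsolved layers have weight at least $1/2$ with probability at least $0.96$.

On the other hand, \eqref{eq:back} gives
\[
\sum_k\big[(\lambda_k-\alpha_k)^2+\lambda_k^2\|\tilde J_k\|^2\big]\le\ep^2 .
\]
An unsolved layer has $\|\tilde J_k\|\ge8\ep$. Either $|\lambda_k-\alpha_k|\ge\alpha_k/2\ge4\ep\alpha_k$, or $\lambda_k\ge\alpha_k/2$. In both cases it contributes at least $16\alpha_k^2\ep^2$ to the sum. So at a backward solution the unsolved layers have weight at most $1/16$, and the algorithm fails.

(ii) Use the second construction with $m_k=\lfloor c'\sigma^2/\ep^2\rfloor\ge1$, and sample indices uniformly. For a small constant $c'$, the noise bounds of Lemma~\ref{lem:hard} and $\sigma\le L$ give Assumption~\ref{as:var}.
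\end{proof}

\subsection{Proof of Theorem \ref{thm:forward}}
\begin{proof}
Put $P=2^N$.

\emph{Lower bounds.} Let $x^0=0$, and let every inner component be $g(u)=(1+\|u\|/4)u$. Its Jacobian is
\[
\partial g(u)=I+\tfrac14\big(\|u\|I+uu^\top/\|u\|\big)\succeq(1+\|u\|/4)I,\qquad\partial g(0)=I .
\]
This Jacobian is $1$-Lipschitz, since $u\mapsto uu^\top/\|u\|$ is $3$-Lipschitz. Along a forward pass, $\kappa_k=1+\|y_k\|/4$ satisfies $\kappa_{k+1}=1+\kappa_k(\kappa_k-1)\le\kappa_k^2$. Therefore
\begin{equation}\label{eq:amp}
\|\nabla\Phi(x)\|\ge\kappa_0\cdots\kappa_{N-1}\|\nabla f(y_N)\|\ge\kappa_N^{1-1/P}\|\nabla f(y_N)\| .
\end{equation}
Write $y_N=(t,z)$ with $t\in\RR$. Let $R=1/(16P\ep)\ge1$, and define $t_*$ by $1+t_*/4=R^P$. Let $\phi'(t)=-2\ep(1+|t|/4)^{1/P-1}$ for $t\le t_*$. Beyond $t_*$, let $\phi'$ rise with slope one until it reaches zero, and let $\phi=0$ from there on. Then $\phi$ is nonnegative and $1$-smooth, and
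\[
\phi(0)\le8\ep P(R-1)+2\ep^2\le1/2 .
\]
Let the components of $f$ be $\phi(t)+h_j(z)$, where $h$ comes from Lemma~\ref{lem:hard} with $L=1$, gap $1/2$ and accuracy $\ep_*=2\ep R^{1-P}=\Theta(\ep^P)$. This chain is normalized.

If $t\le t_*$, then \eqref{eq:amp} gives $\|\nabla\Phi(x)\|\ge2\ep$. If $t>t_*$, it gives $\|\nabla\Phi(x)\|\ge R^{P-1}\|\nabla h(z)\|$. An $\ep$-stationary point of $\Phi$ thus yields, with no further calls, a point with $\|\nabla h(z)\|<\ep_*$. This needs $\Omega(\sqrt n\,\ep_*^{-2})$ calls. For the online case, take $n=\lfloor c\,\ep_*^{-2}\rfloor$. Then Assumption~\ref{as:var} holds with $\sigma=1$, and the bound is $\Omega(\ep_*^{-3})$.

\emph{Upper bounds.} Now let $R=17/\ep$, $K_k=3R^{2^{k-1}}$ and $K=K_1\cdots K_N=\Theta(\ep^{1-P})$. Run Algorithm~\ref{alg:tube} on the $1$-smooth loss $f(y_N)+\ep^2\|x-x^0\|^2/64$ with tolerances
\[
\ep'=\frac{\ep}{20NK}=\Theta(\ep^P),\qquad\delta=\frac{\ep'K_1}{NK}=\Theta(\ep^{2P-2}).
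\]
We have $\delta\ge\ep'^2$, and $\delta=\ep'$ when $N=1$. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$. Hence the initial loss is at most $\Delta=4$, also in the online case with $N=1$. Theorem~\ref{thm:fs} gives the cost $\widetilde\cO(\sqrt n\,\ep^{-2P}+n\ep^{2-2P})$, and the first term dominates for $n\le\ep^{-4}$. For $N=1$, Theorem~\ref{thm:on} gives $\widetilde\cO(\ep^{-6})$.

It remains to bound the gradient. The witness has loss at most $4$. So $\|x-x^0\|\le16/\ep$, the regularizer has gradient norm at most $\ep/2$, and $\|\nabla f(y_N)\|\le3$. Let $\bar y_k$ be the exact activations at $x$, and let $r_k$ be their distances from those at $x^0$. Smoothness gives $1+r_k\le(1+r_{k-1})^2$, whence
\[
\|\partial g_k(\bar y_{k-1})\|\le1+r_{k-1}\le K_k/3 .
\]
Induction on $k$ now gives $\|y_k-\bar y_k\|\le K_k\|y_{k-1}-\bar y_{k-1}\|+\delta\le k\delta K_2\cdots K_k\le\ep'$. Consequently $\|\tilde J_k-\partial g_k(\bar y_{k-1})\|\le2\ep'$ and $\|\tilde J_k\|\le K_k$.

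For a chain, \eqref{eq:back} reads $\sum_{k=0}^N\tilde J_1^\top\cdots\tilde J_k^\top\tilde v_k=0$, where $\tilde v_k$ are the blocks of $\tilde v$. It follows that
\[
\|\tilde J_1^\top\cdots\tilde J_N^\top\nabla f(y_N)\|\le\ep/2+(N+1)K\ep' .
\]
Replacing each $\tilde J_k$ by $\partial g_k(\bar y_{k-1})$ changes the left side by at most $6NK\ep'$. Replacing $y_N$ by $\bar y_N$ changes it by at most $K\ep'$. Thus $\|\nabla\Phi(x)\|\le\ep/2+9NK\ep'\le\ep$.
\end{proof}

\section{Detailed Proofs of Auxiliary Lemmas}\label{sec:aux}
\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
Consider an online refresh. By Chebyshev's inequality, each group mean is within $\alpha/3$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. In that case the selected mean has error at most $\alpha$. So in both cases a refresh has Jacobian error at most $\ep/32$ and value error at most $\delta/16$, except with probability $2e^{-\Lambda}$. In particular, accurate initial refreshes put the initial $w$ in $\mathcal T_{\delta/2}$.

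An anchor moves by at most $2\eta$ per update. Between two refreshes, the change in $\bG_k-\partial g_k(a_k)$ is a martingale indexed by the sampled components. It has at most $q_kS_k$ increments, each of Frobenius norm at most $4L\eta/S_k$. Increments that are never drawn are set to zero.

We use the following inequality \cite[Theorem 3.5]{Pin}. A Hilbert-space martingale that starts at zero and has increments bounded by $\ell_i$ ever reaches norm $t$ with probability at most $2\exp(-t^2/(2\sum_i\ell_i^2))$. For $t=L\eta/2=\ep/32$, this probability is at most $2\exp(-S_k/(128q_k))=2e^{-\Lambda}$. There are at most $(N+1)(T+1)$ refreshes, so a union bound proves the first part of \eqref{eq:good}.

On this event, a linear extrapolation from an anchor over a distance of at most $2\eta$ adds at most $L\eta\cdot2\eta+\frac L2(2\eta)^2=4L\eta^2$ to the value error. The estimate $\hat c_k$ contains at most $q_k\le2L\delta/\ep^2$ such extrapolations. Hence $\|\hat c_k-c_k(w)\|\le\delta/16+4q_kL\eta^2\le5\delta/16$.
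\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
When \eqref{eq:socp} is solved, $\|A_kw-a_k\|\le\eta$ for every $k$. Hence $\bG_k$ is within $\ep/8$ of $\partial g_k(A_kw)$, and within $3\ep/16$ of $\partial g_k$ on the ball of radius $\eta$ around $A_kw$. Also $\|\hat c_k\|\le13\delta/16$, so $\|b_k\|\le13\ep/16$.

(i) \emph{The algorithm steps.} Then
\[
f(w+d)\le f(w)-\frac{\eta\ep}2+\frac{3\eta\ep}{16}=f(w)-\frac{5\ep^2}{256L}.
\]
Fix $k\ge1$ and let $\theta=s_k\ep/\delta$, which lies in $[0,1]$. The equality constraint in \eqref{eq:socp} gives
\[
c_k(w+d)=(1-\theta)c_k(w)+\theta\big(c_k(w)-\hat c_k\big)+\big[g_k(A_kw+A_kd)-g_k(A_kw)-\bG_kA_kd\big].
\]
The last bracket has norm at most $3\ep\|A_kd\|/16\le3\theta\delta/16$. Therefore
\[
\|c_k(w+d)\|\le(1-\theta)\frac\delta2+\theta\frac{5\delta}{16}+\theta\frac{3\delta}{16}=\frac\delta2 .
\]

(ii) \emph{The algorithm returns.} Introduce variables $u_k=A_kd$ with multipliers $z_k$, and give the other equalities of \eqref{eq:socp} the multipliers $\lambda_k$. The Lagrangian is
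\[
\langle r,d\rangle+\sum_k\big[s_k\langle\lambda_k,b_k\rangle-\langle z_k,u_k\rangle\big],\qquad
r=\bG_0^\top+\sum_k\big[A_k^\top(\bG_k^\top\lambda_k+z_k)-B_k^\top\lambda_k\big].
\]
The remaining constraints, $\|d\|\le\eta$ and $\|u_k\|\le s_k\le\eta$, define a compact convex set. By the minimax theorem, the value of \eqref{eq:socp} equals
\[
\sup_{\lambda,z}\ -\eta\Big[\|r\|+\sum_k\big(\|z_k\|-\langle\lambda_k,b_k\rangle\big)_+\Big].
\]
This value exceeds $-\eta\ep/2$, so the bracket is below $\ep/2$ for some $\lambda,z$. Project each $z_k$ onto the ball of radius $\|b_k\|\|\lambda_k\|$. This changes $r$ by at most the sum in the bracket, so afterwards $\|r\|\le\ep/2$ and $\|z_k\|\le13\ep\|\lambda_k\|/16$.

Finally, add $(\bG_k-\partial g_k(A_kw))^\top\lambda_k$ to $z_k$. Then $\|z_k\|\le15\ep\|\lambda_k\|/16$. The residual in \eqref{eq:cert} is $r+\nabla f(w)-\bG_0^\top$, which has norm at most $5\ep/8$.
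\end{proof}

\subsection{Proof of Lemma \ref{lem:scale}}
\begin{proof}
For $\mu=(\mu_0,\dots,\mu_N)$, let $r=D(w)^\top\mu=\mu_0\nabla f(w)+\sum_k\partial c_k(w)^\top\mu_k$. Write $r_k=A_kr$ for $k\ge1$, and let $r_\circ$ consist of the coordinates that no inner layer reads.

(i) \emph{Duality.} Condition \eqref{eq:lmi} is open in $p$, so it fails on all of $[0,1]^N$. By the minimax theorem, there is $X\succeq0$ of trace one such that $\langle X,DW_p^2D^\top-\gamma^2V_p^2\rangle\le0$ for every $p\in[0,1]^N$. Draw $\mu\sim\mathcal N(0,X)$. Maximizing over $p$ gives
\begin{equation}\label{eq:dual}
\EE\|r_\circ\|^2+\sum_{k=1}^N\big(\EE\|r_k\|^2-\gamma^2\EE\|\mu_k\|^2\big)_+\le\gamma^2\EE\mu_0^2 .
\end{equation}
We claim that $\EE\mu_0^2>0$. Otherwise $\mu_0=0$ and $r_\circ=0$ almost surely. Suppose that $\mu_k=0$ almost surely for all $k>j$. Then \eqref{eq:dual} gives $r_k=0$ for $k>j$. Only these inner layers can read $y_j$, so the $y_j$-block of $r$ vanishes. But this block equals $-\mu_j$. Downward induction gives $X=0$, a contradiction.

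Rescale $X$ so that $\EE\mu_0^2=1$. Denote the terms on the left of \eqref{eq:dual} by $e_\circ^2,e_1^2,\dots,e_N^2$; their sum is at most $\gamma^2$.

(ii) \emph{Rounding.} Let $Z$ be a centered Gaussian vector with $\EE\|Z\|^2=1$. Diagonalizing its covariance gives $\EE e^{-s\|Z\|^2}\le(1+2s)^{-1/2}$ for $s\ge0$, and $\EE e^{\|Z\|^2/4}\le\sqrt2$. Markov's inequality, with $s=1/(2t^2)$ in the first bound, yields
\[
\Pr(\|Z\|\le t)\le\sqrt e\,t,\qquad\Pr(\|Z\|\ge\tau)\le\sqrt2\,e^{-\tau^2/4}.
\]
Take $\tau=2\sqrt{\log(8N+8)}$, so that $8N\tau\gamma=\ep$. Consider the events
\[
|\mu_0|\ge\tfrac12,\qquad\|\mu_k\|\ge\frac{(\EE\|\mu_k\|^2)^{1/2}}{8N}\quad(k\ge1),\qquad
\|r_k\|\le\tau(\EE\|r_k\|^2)^{1/2}\quad(k=\circ,1,\dots,N).
\]
Their failure probabilities sum to at most $0.39+0.21+0.18<1$. Fix an outcome on which all of them hold, and put $\lambda_k=\mu_k/\mu_0$. Since $(\EE\|r_k\|^2)^{1/2}\le\gamma(\EE\|\mu_k\|^2)^{1/2}+e_k$, we obtain
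\[
\|r_k/\mu_0\|\le\ep\|\lambda_k\|+2\tau e_k,\qquad\|r_\circ/\mu_0\|\le2\tau e_\circ .
\]
Let $z_k$ be the projection of $-r_k/\mu_0$ onto the ball of radius $\ep\|\lambda_k\|$. The residual in \e
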